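\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\F{{\cal F}}
\def\D{{\cal D}}
\def\G{\Gamma}
\def\e{\varepsilon}
\def\one{{\bf 1}}
\def\Ind{{\mathbb I}}
\def\esssup{\mathop{\rm ess\,sup}}

\title{First Order BSPDEs in higher dimension:\\ a short derivation via supergradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short derivation of Dokuchaev's First Order BSPDE (Backward Stochastic Partial Differential Equation) for multidimensional control problems with a linear or quadratic payoff and an input of unspecified dynamics. Two elementary inequalities show that the value function satisfies the equation at every interior point of the state domain, with any measurable choice of supergradient in place of the gradient. The original form, with right-hand partial derivatives, follows at almost every point, and at every point for the quadratic payoff. Examples show that the original statement needs two corrections. For the linear payoff, that form can fail at exceptional interior points. The zero boundary condition holds for all inputs only for the linear payoff and at the maximal points of the domain.

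\medskip\noindent
{\bf Key words}: First Order BSPDEs, stochastic optimal control, supergradients, swing options.
\end{abstract}

\section{Introduction}
Dokuchaev (2018) considered the control of an $n$-dimensional exercise rate whose time integral has to lie in a convex set. The main result there, Theorem 3.1, describes the value function by a first order backward stochastic partial differential equation (BSPDE). No evolution law is assumed for the input process. The present paper gives a simpler proof of this theorem and corrects its statement.

Backward SPDEs have served as Hamilton-Jacobi-Bellman (HJB) equations for non-Markovian problems since Peng (1992); for viscosity solutions, see Qiu (2018). The first order equation studied here comes from the work of Bender and Dokuchaev (2016, 2017) on swing options. They treated a linear payoff with $n=1$, under somewhat weaker conditions on the input than ours. Their derivation rests on the structure of optimal controls and on the regularity in time of the marginal value.

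For general $n$, the only derivation known to us is the one in Dokuchaev (2018). It starts from the existence of optimal controls and the dynamic programming principle. The equation is then obtained for piecewise constant inputs, through a chain of deterministic problems and separately for the two payoffs. Finally, a general input is approximated, which requires convergence of the value functions and of their derivatives.

Our proof keeps the state $y$ fixed and bounds the loss of value between two times $a<b$ from both sides. Paths that \emph{leave} $y$ at time $a$ give an upper bound, which involves a supergradient at time $b$. Straight paths that \emph{arrive} at $y$ at time $b$ give a lower bound, which involves a supergradient at time $a$. We let $a\uparrow b$ in the first bound and $b\downarrow a$ in the second. The supergradient stays fixed in both limits, so nothing has to be known about its continuity. The argument covers both payoffs and needs neither optimal controls nor an approximation of the input.

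The ingredients have predecessors. The upper bound is related to the first step in the proof of Theorem 4.1 in Bender and Dokuchaev (2016), where the problem is restarted from the same state along a partition. The use of arriving trajectories to obtain an equality for all generalized gradients belongs to the deterministic theory of Barron and Jensen (1990) and Frankowska (1993). Rockafellar and Wolenski (2000) established a subgradient form of the Hamilton-Jacobi equation for deterministic convex problems; see \'Alvarez \emph{et al} (2026) for related stochastic problems in discrete time. Our contribution is to show that, for the BSPDE, these ideas reduce the proof to differentiating one Lipschitz function of time.

Read literally, the theorem in Dokuchaev (2018) asserts the equation at every point, with the vector of right-hand partial derivatives, and asserts that the value is zero on the whole boundary. Both assertions are false in this generality. The last step of the original proof concerns almost every point, and we prove the equation in that sense under the original assumptions. We also give a form that is valid at every interior point, and we determine where each of the two literal assertions is true.

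Sections 2 and 3 contain the setting and the main result. Section 4 shows that the corrections are necessary. The proofs are in Section 5.

\section{Problem setting}
Let $(\Omega,\F,\P)$ be a probability space with a filtration $\{\F_t\}_{t\in[0,T]}$, and let $\E_t=\E\{\cdot|\F_t\}$. Let $X$ be an adapted $\R^n$-valued process, right continuous with left limits, such that $\E\sup_t|X(t)|^2<+\infty$.

We write $x\preceq y$ if $x_i\le y_i$ for all $i$, and $x\prec y$ if $x_i<y_i$ for all $i$. The coordinate vectors are $e_i$, and $\one=(1,\dots,1)^\top$. Let $\G\ne\R^n$ be a nonempty closed convex set such that
\[
x\preceq y,\quad y\in\G\quad\Longrightarrow\quad x\in\G.
\]
A point $y\in\G$ is \emph{maximal} if there is no other point $z\in\G$ with $y\preceq z$.

Dokuchaev (2018) assumes in addition that $X$ is nonnegative and generates the filtration, and that $\G$ is a translated cone of a certain kind. We do not need these conditions.

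The payoff $f$, the set $K$ of control values, and the Hamiltonian $H(x)=\sup_{v\in K}f(x,v)$ are of one of two types.
\begin{itemize}
\item \emph{The linear case}: $f(x,v)=v^\top x$ and $K=[0,L]^n$, where $L>0$. Here $H(x)=L\sum_i(x_i)_+$.
\item \emph{The quadratic case}: $f(x,v)=v^\top x-v^\top Gv$ and $K=\R^n$, where $G$ is symmetric and positive definite. Here $H(x)=\frac14x^\top G^{-1}x$.
\end{itemize}
In both cases, $H\ge0$, $H(0)=0$, and, for a constant $C$,
\begin{equation}\label{H}
f(x,v)+v^\top p=f(x+p,v),\qquad |H(x)-H(x')|\le C(1+|x|+|x'|)|x-x'|.
\end{equation}
Hence $\xi\mapsto H(\xi)$ maps $L_2(\Omega)$ continuously to $L_1(\Omega)$, and maps bounded sets to bounded sets.

\subsection{Optimal control problem}
Let $U(t,y)$ be the set of progressively measurable processes $u:[t,T]\times\Omega\to K$ with integrable paths such that $y+\int_t^Tu(s)ds\in\G$ a.s. The value function is
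\begin{equation}\label{J}
J(t,y)=\esssup_{u\in U(t,y)}\E_tF(u,t),\qquad F(u,t)=\int_t^Tf(X(s),u(s))ds.
\end{equation}
Let $H^*=\sup_sH(X(s))$. This variable is integrable, and it is square integrable in the linear case. Since $F(u,t)\le(T-t)H^*$, the conditional expectations in (\ref{J}) are defined, with values in $[-\infty,+\infty)$.

Let $\D$ be the interior of $\G$ in the linear case, and let $\D=\R^n$ in the quadratic case. For $t<T$ and $y\in\G\cup\D$, the set $U(t,y)$ contains a constant control, so (\ref{J}) defines an integrable random variable. For $y\in\G$, the zero control is admissible, and
\begin{equation}\label{bound}
0\le J(t,y)\le(T-t)\E_tH^*,\qquad t\in[0,T].
\end{equation}

\subsection*{Properties of $J$}
The first lemma is one half of dynamic programming, for constant controls. The second gives a meaning to the derivatives of $J$ and to their time integrals; for $n=1$, compare Proposition 2.5 in Bender and Dokuchaev (2016).

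\begin{lemma}\label{concat}
Let $0\le a<b\le T$, $v\in K$, and $z\in\D$, with $z\in\G$ if $b=T$. Then
\[
J(a,z-(b-a)v)\ge\E_a\Bigl[\int_a^bf(X(s),v)ds+J(b,z)\Bigr]\quad\hbox{a.s.}
\]
In particular, taking $v=0$ shows that $J(\cdot,z)$ is a supermartingale.
\end{lemma}

\begin{lemma}\label{version}
On $[0,T)\times\D$, the field $J$ has a jointly measurable modification that is finite and concave in the state variable for every $(t,\omega)$.
\end{lemma}
We use this modification below.

\section{The main result}
For $s<T$ and $y\in\D$, the set of supergradients is
\[
\partial J(s,y)=\{p\in\R^n:\ J(s,z)\le J(s,y)+p^\top(z-y)\ \hbox{ for all }z\in\D\}.
\]
A \emph{supergradient process at $y$} is a jointly measurable $p:[0,T)\times\Omega\to\R^n$ such that, for almost every $s$, we have $p(s)\in\partial J(s,y)$ a.s. Such processes exist for every $y\in\D$; see Section \ref{partial}. Let $D^+_yJ$ and $D^-_yJ$ be the vectors of right-hand and left-hand partial derivatives.

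\begin{theorem}\label{main}
Under the assumptions of Section 2, the following holds.
\begin{itemize}
\item[(i)] For every $y\in\G\cap\D$, every supergradient process $p$ at $y$, and every $t<T$,
\begin{equation}\label{super}
J(t,y)=\E_t\int_t^TH(X(s)+p(s))ds\quad\hbox{a.s.}
\end{equation}
\item[(ii)] For almost every $y\in\G$ and every $t<T$,
\begin{equation}\label{BSPDE}
J(t,y)=\E_t\int_t^T\sup_{v\in K}\bigl(f(X(s),v)+v^\top D^+_yJ(s,y)\bigr)ds\quad\hbox{a.s.}
\end{equation}
In the quadratic case, this holds for every $y\in\G$. In the linear case, it holds for every interior point $y$ if $\G$ is a half-space or has the form $\{z:z\preceq g\}$.
\item[(iii)] In the linear case, $J(t,y)=0$ at every maximal point of $\G$. In particular, $J(t,y)|_{y\in\partial\G}=0$ if $n=1$ or if $\G=\{z:c^\top z\le\alpha\}$ with $0\prec c$.
\end{itemize}
\end{theorem}

By (\ref{H}), the integrand in (\ref{BSPDE}) equals $H(X(s)+D^+_yJ(s,y))$.

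\begin{remark}{\rm
In the linear case, (\ref{BSPDE}) makes sense only at interior points. Indeed, if $y+\e e_i\in\G$ for all $i$ and some $\e>0$, then $y+\e\one/n\in\G$, so $y$ is interior. In the quadratic case, the derivatives on $\partial\G$ are those of the function (\ref{J}) on $\R^n$. One could also impose zero boundary values by convention, redefining $J$ on $\partial\G$. This would not affect the theorem at interior points.}
\end{remark}

\section{On the restrictions in the main result}
The counterexamples in this section have deterministic, continuous, nonnegative inputs, so they apply in the setting of Dokuchaev (2018).

\subsection*{On the boundary condition}
Statement (iii) of Theorem \ref{main} covers all points where $J$ vanishes for every input.

\begin{proposition}\label{bdry}
Let $y\in\G$. In the linear case, assume that $y$ is not maximal. If $X(s)=s\one$, then $J(t,y)>0$ for all $t<T$.
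\end{proposition}
For instance, this applies to the boundary point $(1,0)^\top$ of $\G=\{z\in\R^2:z\preceq\one\}$.

\subsection*{On the exceptional points}
The vector $D^+_yJ$ need not be a supergradient if $n>1$. The next statement settles all points left open by Theorem \ref{main}(ii).

\begin{proposition}\label{crit}
In the linear case, let $y\in\D$ and $t<T$. Then (\ref{BSPDE}) holds if and only if, for all $i$,
\[
(X_i(s)+D^+_{y_i}J(s,y))_+=(X_i(s)+D^-_{y_i}J(s,y))_+\quad\hbox{a.e. on }[t,T)\times\Omega.
\]
\end{proposition}

\begin{example}{\rm
Consider the linear case with $n=3$, $L=T=1$, $X\equiv\one$, and
\[
\G=\{z:\ z_1+z_3\le1,\ z_2+z_3\le1\}.
\]
This domain is of the type listed in Example 2.1(iii) of Dokuchaev (2018), and $0$ is an interior point. We have
\[
J(s,z)=\max\{w_1+w_2+w_3:\ w\in[0,1-s]^3,\ z+w\in\G\}.
\]
For fixed $s$ and for $z$ near $0$, this gives
\[
J(s,z)=\begin{cases}2-s-z_3-\max(z_1,z_2),&0<s<1/2,\\ 3(1-s),&1/2<s<1.\end{cases}
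\]
In the first line, the upper bound follows by adding $w_1\le1-s$ to $w_2+w_3\le1-z_2-z_3$, and symmetrically. It is attained at $w_1=w_2=1-s$, $w_3=s-z_3-\max(z_1,z_2)$.

Thus $D^+_yJ(s,0)=-\one$ for $0<s<1/2$, and $D^+_yJ(s,0)=0$ for $s>1/2$. For $y=0$ and $0<t<1/2$, the right-hand side of (\ref{BSPDE}) is $3/2$, whereas $J(t,0)=2-t$. Hence (\ref{BSPDE}) fails. The supergradients for $0<s<1/2$ are $p=-(\theta,1-\theta,1)^\top$ with $\theta\in[0,1]$. They all give $H(\one+p)=1$, in agreement with (\ref{super}).}
\end{example}

\section{The proofs}
Let $Q$ be the set of points of $\D$ with rational coordinates.

\medskip
\emph{Proof of Lemma \ref{concat}.} If $b=T$, use the constant control $v$. Let $b<T$. Two controls from $U(b,z)$ can be pasted along any event from $\F_b$, so the family $\{\E_bF(u,b):u\in U(b,z)\}$ is directed upwards. Hence there are $u_k\in U(b,z)$, with $u_1$ constant, such that $\E_bF(u_k,b)\uparrow J(b,z)$ a.s. The control equal to $v$ on $[a,b)$ and to $u_k$ on $[b,T]$ belongs to $U(a,z-(b-a)v)$. Monotone convergence gives the inequality. $\Box$

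\medskip
\emph{Proof of Lemma \ref{version}.} If $z\preceq z'$, then $U(s,z')\subset U(s,z)$. A convex combination of controls is admissible for the same combination of initial states, and $F$ is concave in $u$. Therefore each of the inequalities expressing that $J(s,\cdot)$ is nonincreasing and concave holds a.s.

For $q\in Q$, the supermartingale $J(\cdot,q)$ has one-sided limits in probability on $[0,T)$, by the martingale convergence theorems. So it is continuous in probability outside a countable set of times. Let $Z(s,q)=J(s,q)$ on this set, and let $Z(s,q)=\limsup_mJ(2^{-m}\lfloor2^ms\rfloor,q)$ elsewhere. These dyadic times increase to $s$, so the sequence converges a.s., and $Z(\cdot,q)$ is a measurable modification of $J(\cdot,q)$.

Consider the set of $(s,\omega)$ where $Z(s,\cdot)$ fails to be finite, nonincreasing, and concave for rational weights. It is measurable, and its section at each $s$ is a null event. Redefine $Z$ as zero there, and put
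\[
\widetilde J(s,z)=\sup\{Z(s,q):\ q\in Q,\ z\prec q\},\qquad z\in\D.
\]
This field is jointly measurable, and it is finite by monotonicity. If $z\prec q$, $z'\prec q'$, and $\lambda\in(0,1)$, then $\lambda z+(1-\lambda)z'\prec rq+(1-r)q'$ for rational $r$ near $\lambda$. Letting $r\to\lambda$ and taking suprema over $q,q'$ shows that $\widetilde J(s,\cdot)$ is concave, and hence continuous. Finally, monotonicity gives $\widetilde J(s,z)\le J(s,z)\le\widetilde J(s,z-\e\one)$ a.s.\ for each $\e>0$. Thus $\widetilde J(s,z)=J(s,z)$ a.s. $\Box$

\subsection{Two inequalities}
Fix $y\in\G\cap\D$ and a supergradient process $p$ at $y$. Let $S$ be the set of $s\in[0,T)$ such that $p(s)\in\partial J(s,y)$ a.s.; it has full measure. For $a<b$, let $\bar X_{a,b}=(b-a)^{-1}\E_a\int_a^bX(s)ds$.

\begin{lemma}\label{two}
For $0\le a<b\le T$, we have a.s.
\begin{align}
J(a,y)-\E_aJ(b,y)&\ge(b-a)H(\bar X_{a,b}+p(a))&&\hbox{if }a\in S,\label{low}\\
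J(a,y)-\E_aJ(b,y)&\le\E_a\int_a^bH(X(s)+p(b))ds&&\hbox{if }b\in S.\label{up}
\end{align}
\end{lemma}

\emph{Proof.} Let $h=b-a$ and $v\in K$. Then $y-hv\in\D$. By the supergradient inequality and Lemma \ref{concat},
\[
J(a,y)-hv^\top p(a)\ge J(a,y-hv)\ge hf(\bar X_{a,b},v)+\E_aJ(b,y).
\]
Taking the supremum over a countable dense set of $v\in K$ and using (\ref{H}), we obtain (\ref{low}).

Now let $u\in U(a,y)$ and $Y=y+\int_a^bu(s)ds$. For $q\in Q$, the event $\{q\prec Y\}$ belongs to $\F_b$, and $q+\int_b^Tu(s)ds\in\G$ a.s.\ on it. Following $u$ on this event and a constant admissible control elsewhere gives an element of $U(b,q)$. Hence
\[
\E_bF(u,b)\le J(b,q)\le J(b,y)+p(b)^\top(q-y)\quad\hbox{a.s. on }\{q\prec Y\}.
\]
Every rational $q\prec Y$ lies in $\D$; in the linear case, this is because $0\preceq u$ implies $Y\in\G$. So, outside one null event, we can let $q\to Y$. Adding the payoff on $[a,b]$, we get
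\begin{align*}
\E_bF(u,a)&\le J(b,y)+\int_a^b\bigl[f(X(s),u(s))+u(s)^\top p(b)\bigr]ds\\
&\le J(b,y)+\int_a^bH(X(s)+p(b))ds.
\end{align*}
Applying $\E_a$ and taking the essential supremum over $u$ gives (\ref{up}). $\Box$

\subsection{The equation with supergradients}
\emph{Proof of Theorem \ref{main}(i).} First, we show that
\begin{equation}\label{L2}
\sup_{s\in S}\E|p(s)|^2<+\infty.
\end{equation}
In the linear case, choose $\delta>0$ with $y\pm\delta e_i\in\D$ for all $i$. Then $0\le J(s,y\pm\delta e_i)\le J(s,y)\pm\delta p_i(s)$, so $|p_i(s)|\le T\delta^{-1}\E_sH^*$ by (\ref{bound}). In the quadratic case, (\ref{low}) with $b=T$ and (\ref{bound}) give $H(\bar X_{s,T}+p(s))\le\E_sH^*$. Here $H$ is a positive definite quadratic form, and $\bar X_{s,T}$ is bounded in $L_2(\Omega)$. Thus (\ref{L2}) holds in both cases.

Fix $t<T$ and $A\in\F_t$, and let
\[
\varphi(s)=\E\,\Ind_AJ(s,y),\qquad s\in[t,T].
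\]
This function is nonincreasing by Lemma \ref{concat}, and $\varphi(T)=0$. There is a constant $C$ such that $\varphi(a)-\varphi(b)\le C(b-a)$ whenever $t\le a<b$ and $b\in S\cup\{T\}$. This follows from (\ref{up}) and (\ref{L2}) for $b\in S$, and from (\ref{bound}) for $b=T$. By monotonicity, the estimate extends to any other $b$ on approaching it from the right within $S$. Hence $\varphi$ is Lipschitz.

By dominated convergence, $X$ has one-sided limits in $L_2(\Omega)$, so it is $L_2$-continuous outside a countable set. Therefore almost every $s\in(t,T)$ belongs to $S$, is a point of $L_2$-continuity of $X$, and is a point of differentiability of $\varphi$. Fix such an $s$. Multiply (\ref{low}) and (\ref{up}) by $\Ind_A/(b-a)$ and take expectations. Use the first with $a=s$, $b\downarrow s$, and the second with $b=s$, $a\uparrow s$. Since $\bar X_{s,b}\to X(s)$ in $L_2(\Omega)$ and $H:L_2(\Omega)\to L_1(\Omega)$ is continuous, we obtain
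\[
\E\,\Ind_AH(X(s)+p(s))\le-\varphi'(s)\le\E\,\Ind_AH(X(s)+p(s)).
\]
Integration over $[t,T]$ gives
\[
\E\,\Ind_AJ(t,y)=\E\,\Ind_A\int_t^TH(X(s)+p(s))ds.
\]
As $A\in\F_t$ is arbitrary, (\ref{super}) follows. $\Box$

\subsection{Partial derivatives and boundary values}\label{partial}
A finite concave function on an open convex set is differentiable almost everywhere. Its supergradients at any point form a nonempty compact convex set, which determines the one-sided derivatives (Rockafellar (1970), Theorems 25.5 and 23.4). In our notation,
\begin{equation}\label{minmax}
D^+_{y_i}J(s,y)=\min_{p\in\partial J(s,y)}p_i,\qquad D^-_{y_i}J(s,y)=\max_{p\in\partial J(s,y)}p_i.
\end{equation}

For a prescribed point $y$, we also use Castaing's representation. If a nonempty random subset of $\R^n$ is defined by countably many non-strict affine inequalities with measurable coefficients, then it has a sequence of measurable selections that is dense in it for every value of the parameter (Rockafellar and Wets (1998), Theorems 14.36 and 14.5). By continuity, $\partial J(s,y)$ is defined by the inequalities with $z\in Q$. So, for each $y\in\D$, there are supergradient processes $p^1,p^2,\dots$ whose values are dense in $\partial J(s,y)$ for every $(s,\omega)$.

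\medskip
\emph{Proof of Theorem \ref{main}(ii).} By (i), it suffices to check that the measurable process $D^+_yJ(\cdot,y)$ is a supergradient process at $y$.

The set of $(s,y,\omega)$ where $D^+_yJ\ne D^-_yJ$ is measurable, and its section at each $(s,\omega)$ is Lebesgue null. By Fubini's theorem and (\ref{minmax}), for almost every $y\in\D$ we have $\partial J(s,y)=\{D^+_yJ(s,y)\}$ for a.e.\ $(s,\omega)$. The boundary of the convex set $\G$ is Lebesgue null, so (\ref{BSPDE}) holds for almost every $y\in\G$.

In the quadratic case, fix any $y\in\G$. Apply (\ref{super}) with $t=0$ to $p^1$, $p^k$, and $(p^1+p^k)/2$. By the parallelogram identity,
\begin{align*}
0&=\E\int_0^T\Bigl[\frac{H(X+p^1)+H(X+p^k)}2-H\Bigl(X+\frac{p^1+p^k}2\Bigr)\Bigr]ds\\
&=\E\int_0^TH\Bigl(\frac{p^1-p^k}2\Bigr)ds.
\end{align*}
Thus $p^k=p^1$ a.e.\ for all $k$, and again $\partial J(s,y)=\{D^+_yJ(s,y)\}$ a.e.

In the linear case, fix $y\in\D$ and $s<T$. If $\G=\{z:c^\top z\le\alpha\}$, then $0\preceq c$, and $U(s,z)$ depends only on $c^\top z$. Hence $J(s,z)=j(c^\top z)$ for a random concave function $j$. If $\G=\{z:z\preceq g\}$, then the constraints and the payoff split by coordinates, and $J(s,z)=\sum_ij_i(z_i)$ for random concave functions $j_i$. By continuity, these identities hold a.s.\ for all $z\in\D$ at once. The vector $D^+_yJ(s,y)$ equals $D^+j(c^\top y)\,c$ in the first situation and $(D^+j_i(y_i))_{i=1}^n$ in the second. Both are supergradients, because the right-hand derivative of a concave function of one variable is a supergradient. $\Box$

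\medskip
\emph{Proof of Theorem \ref{main}(iii).} If $y$ is maximal and $u\in U(t,y)$, then $y\preceq y+\int_t^Tu(s)ds\in\G$ forces $u=0$ a.e. Hence $J(t,y)=0$. For the domains listed in (iii), every boundary point is maximal. $\Box$

\medskip
\emph{Proof of Proposition \ref{bdry}.} In the linear case, there is $w\ne0$ with $0\preceq w$ and $y+w\in\G$. For small $\e>0$, the constant control $\e w$ is admissible and has a positive payoff. In the quadratic case, let $m=(t+T)/2$ and $u(s)=\e(s-m)\one$. This control has zero integral, so it is admissible. For small $\e>0$,
\[
F(u,t)=(\e n-\e^2\one^\top G\one)\int_t^T(s-m)^2ds>0.\qquad\Box
\]

\emph{Proof of Proposition \ref{crit}.} By (\ref{minmax}), $(X_i+D^+_{y_i}J)_+\le(X_i+p^k_i)_+$ for all $i$ and $k$. Comparing (\ref{BSPDE}) with (\ref{super}) for $p=p^k$, we see that (\ref{BSPDE}) holds if and only if all these inequalities are equalities a.e.\ on $[t,T)\times\Omega$. Since $\sup_kp^k_i=D^-_{y_i}J$, this is the stated condition. $\Box$

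\section{Discussion and future development}
The BSPDE follows from the concavity of the value function and the two estimates of Lemma \ref{two}. In several dimensions, the supergradient form (\ref{super}) appears to be the natural one, since it has no exceptional interior points. We have not addressed uniqueness. By Proposition \ref{bdry}, a uniqueness theorem that characterizes $J$ for a general domain, or for the quadratic payoff, will need a boundary condition other than the zero one.

\section*{References}
Theorem numbers for the papers of Bender and Dokuchaev and of Dokuchaev refer to the arXiv versions.

\begin{description}
\item \'Alvarez, S., Deride, J., and Hermosilla, C. (2026). On the value function of convex Bolza problems governed by stochastic difference equations. arXiv:2601.05207.
\item Barron, E.N., and Jensen, R. (1990). Semicontinuous viscosity solutions for Hamilton-Jacobi equations with convex Hamiltonians. \emph{Comm. Partial Differential Equations} {\bf 15}, 1713--1742.
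\item Bender, C., and Dokuchaev, N. (2016). A first-order BSPDE for swing option pricing. \emph{Mathematical Finance} {\bf 26}; arXiv:1305.3988.
\item Bender, C., and Dokuchaev, N. (2017). A first-order BSPDE for swing option pricing: classical solutions. \emph{Mathematical Finance} {\bf 27}; arXiv:1402.6444.
\item Dokuchaev, N. (2018). First Order BSPDEs in higher dimension for optimal control problems. arXiv:1603.06825, revised October 2018. Extended version of the article in \emph{SIAM J. Control Optim.} {\bf 55}(2), 818--834.
\item Frankowska, H. (1993). Lower semicontinuous solutions of Hamilton-Jacobi-Bellman equations. \emph{SIAM J. Control Optim.} {\bf 31}, 257--272.
\item Peng, S. (1992). Stochastic Hamilton-Jacobi-Bellman equations. \emph{SIAM J. Control Optim.} {\bf 30}, 284--304.
\item Qiu, J. (2018). Viscosity solutions of stochastic Hamilton-Jacobi-Bellman equations. \emph{SIAM J. Control Optim.} {\bf 56}; arXiv:1709.06143.
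\item Rockafellar, R.T. (1970). \emph{Convex Analysis}. Princeton University Press.
\item Rockafellar, R.T., and Wets, R.J.-B. (1998). \emph{Variational Analysis}. Springer.
\item Rockafellar, R.T., and Wolenski, P.R. (2000). Convexity in Hamilton-Jacobi theory I: dynamics and duality. \emph{SIAM J. Control Optim.} {\bf 39}, 1323--1350.
\end{description}
\end{document}
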